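\documentclass[a4paper]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\tikzset{arg/.style={draw,rounded corners,fill=gray!15,inner sep=3pt}}

\newcommand{\CF}{\mathcal{F}}
\newcommand{\CG}{\mathcal{G}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\cnaive}{\textit{cl-naive}}
\newcommand{\csigma}{\textit{cl-}\sigma}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{construction}{Construction}

\title{The Price of Concurrence for well-formed CAFs:\\Naive Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A claim-augmented argumentation framework (CAF) can be evaluated by maximizing sets of arguments or sets of claims, and it is concurrent if the outcomes agree.
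We ask whether the second kind of maximization can be reduced to the first by rewriting the framework.
For naive semantics, we prove without complexity assumptions that this can require $2^{\Omega(n^{1/36})}$ arguments for a CAF with $n$ arguments.
The bound holds for acyclic well-formed CAFs with at most two arguments per claim, even if the rewritten CAF is arbitrary and has auxiliary claims.
For preferred, stable, semi-stable and stage semantics, in contrast, polynomial size always suffices when auxiliary claims are allowed.
\end{abstract}

\section{Introduction}

In a \emph{claim-augmented argumentation framework (CAF)} \cite{DW20}, each argument of an \emph{abstract argumentation framework (AF)} \cite{Dung95} carries a claim.
Naive semantics then comes in two variants \cite{DRW20,DRW23}.
The \emph{inherited} variant returns the claims of the maximal conflict-free sets of arguments.
The \emph{claim-level} variant returns the maximal sets of claims that can be held without conflict.
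A CAF on which they agree is \emph{concurrent}.
Concurrence is coNP-complete to decide \cite{DGRW23}, and Kiesel and Rapberger \cite{KR21} proved that it remains so for \emph{well-formed} CAFs, where the claim of an argument determines what it attacks.

This does not tell us how deep the difference between the variants is.
Each hard instance of \cite{KR21} becomes concurrent, with the same claim-level outcome, once a single redundant argument is deleted.
If every CAF had a small concurrent equivalent, then claim-level naive semantics would just be the classical semantics applied to a better chosen set of arguments.

Earlier work does not decide this question.
By the expressiveness results of \cite{DRW20,DRW23}, a concurrent equivalent always exists, but these results put no polynomial bound on its size.
The complexity of verification gives no obstacle either.
Claim-level naive sets of well-formed CAFs can be verified in polynomial time \cite{DGRW23}, whereas verification is NP-complete for inherited naive semantics of general CAFs \cite{DW20}.
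By this measure the target of the rewriting is the stronger formalism.
Related translations have been studied between AF semantics \cite{DW11,DS12} and between well-formed CAFs and collective attacks \cite{DRW20b}.

We show that claim-level maximization cannot be eliminated at polynomial cost.
There are acyclic well-formed CAFs with at most $n$ arguments, and at most two per claim, all of whose concurrent equivalents have $2^{\Omega(n^{1/36})}$ arguments (Theorem~\ref{thm:main}).
The equivalent need not be well-formed or efficiently computable, and it may use auxiliary claims.
The number two is optimal, since a CAF with one argument per claim is concurrent.
The same bound separates maximal independent sets of graphs from those of hypergraphs with edges of size at most three (Corollary~\ref{cor:hyper}).
Finally, with auxiliary claims, the other four standard semantics with a claim-level variant all admit rewritings of polynomial size (Theorem~\ref{thm:others}).

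\section{Preliminaries}

Our terminology follows \cite{Dung95} and \cite{DRW20}. All frameworks are finite.

\paragraph{Abstract Argumentation.}
An AF is a pair $F=(A,R)$ of a set $A$ of arguments and an attack relation $R\subseteq A\times A$.
Two arguments \emph{conflict} if one attacks the other.
A set $E\subseteq A$ is \emph{conflict-free} if $R\cap(E\times E)=\emptyset$.
It is \emph{admissible} if, in addition, it attacks every attacker of its members.
The \emph{range} of $E$ consists of $E$ and the arguments attacked by $E$.

\begin{definition}
The \emph{naive} (\emph{preferred}) extensions of $F$ are its $\subseteq$-maximal conflict-free (admissible) sets.
The \emph{stage} (\emph{semi-stable}) extensions are the conflict-free (admissible) sets whose range is $\subseteq$-maximal among such sets.
The \emph{stable} extensions are the conflict-free sets with range $A$.
\end{definition}

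\paragraph{Reasoning about claims.}
A CAF $\CF=(A,R,\cl)$ is an AF together with a claim $\cl(a)$ for each $a\in A$.
It is \emph{well-formed} if $\cl(a)=\cl(b)$ and $(a,d)\in R$ imply $(b,d)\in R$.
We view an AF as a CAF in which each argument is its own claim.
A claim-set is \emph{conflict-free} (\emph{admissible}) if it equals $\cl(E)$ for a conflict-free (admissible) set $E$.
The \emph{claim-range} of $E$ consists of $\cl(E)$ and those $c\in\cl(A)$ for which $E$ attacks every argument with claim $c$.

\begin{definition}
For a semantics $\sigma$, the \emph{inherited} variant $\sigma_c(\CF)$ consists of the sets $\cl(E)$ for the $\sigma$-extensions $E$ of $(A,R)$.
The \emph{claim-level} variant $\csigma(\CF)$ consists of
\begin{itemize}
\item the $\subseteq$-maximal conflict-free (admissible) claim-sets, for naive (preferred) semantics;
\item the sets $\cl(E)$ where $E$ is conflict-free (admissible) and has $\subseteq$-maximal claim-range among such sets, for stage (semi-stable) semantics;
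\item the sets $\cl(E)$ where $E$ is conflict-free with claim-range $\cl(A)$, for stable semantics.
\end{itemize}
The CAF is \emph{concurrent} under $\sigma$ if $\sigma_c(\CF)=\csigma(\CF)$.
\end{definition}

We use a liberal notion of rewriting, in which new claims are ignored.

\begin{definition}
Let $\CF$ and $\CG$ be CAFs, and let $C$ be the set of claims of $\CF$.
Under a semantics $\sigma$, we say that $\CG$ \emph{yields} the sets $S\cap C$ with $S\in\sigma_c(\CG)$.
It is \emph{sound} for $\CF$ if it yields only members of $\csigma(\CF)$.
It \emph{simulates} $\CF$ if it yields exactly the members of $\csigma(\CF)$.
\end{definition}

In particular, $\CF$ is simulated by each of its \emph{concurrent equivalents}, that is, by each concurrent $\CG$ with $\csigma(\CG)=\csigma(\CF)$.

\section{The Price of Concurrence for Naive Semantics}

Throughout this section the semantics is naive.
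A CAF with $n$ arguments has a concurrent equivalent with at most $n2^n$ arguments: take an argument $(S,c)$ with claim $c$ for each cl-naive set $S$ and each $c\in S$, and let $(S,c)$ attack $(S',c')$ whenever $S\neq S'$.
Our aim is the following lower bound.

\begin{theorem}\label{thm:main}
There is $\varepsilon>0$ such that for every sufficiently large $n$ there is an acyclic well-formed CAF $\CF$, with at most $n$ arguments and at most two arguments per claim, for which the following hold.
\begin{enumerate}
\item Every CAF that simulates $\CF$ under naive semantics, and thus every concurrent equivalent of $\CF$, has at least $2^{\varepsilon n^{1/36}}$ arguments.
\item There is a probability distribution on $\cnaive(\CF)$ such that, for every CAF that is sound for $\CF$ and has fewer than $2^{\varepsilon n^{1/36}}$ arguments, the sets it yields have total probability at most $2^{-\varepsilon n^{2/3}}$.
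\end{enumerate}
\end{theorem}

The only external result needed is the existence of good low-density parity-check codes, due to Gallager \cite[Section 2.2]{Gal63}.

\begin{proposition}\label{prop:code}
There is $\alpha\in(0,1)$ such that for every sufficiently large multiple $m$ of $6$ there is a system of $m/2$ homogeneous linear equations over $\mathbb{F}_2$ in $m$ variables, with six variables per equation, any two distinct solutions of which differ in at least $\alpha m$ variables.
\end{proposition}

Each equation can be written as $32$ clauses.
This gives a CNF $\varphi$ with at most $16m$ clauses whose set $X\subseteq\{0,1\}^m$ of models has size at least $2^{m/2}$ and minimum distance at least $\alpha m$.
We take many copies of $\varphi$ and join every two of them by a switch.

\begin{construction}\label{con:main}
Let $q=m^3$. Call $1,\dots,q$ \emph{blocks}, and let $P$ be the set of unordered pairs of distinct blocks.
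The CAF $\CF_m$ has the following arguments:
\begin{itemize}
\item $(i,\ell)$ for each block $i$ and each literal $\ell$ over the $m$ variables;
\item $(i,\gamma)$ for each block $i$ and each clause $\gamma$ of $\varphi$;
\item $\off_e$, $\on_{e,i}$ and $\on_{e,j}$ for each $e=\{i,j\}\in P$.
\end{itemize}
Its attacks are
\begin{align*}
(i,z)&\to(i,\neg z) &&\text{for each variable } z, &
(i,\ell)&\to(i,\gamma) &&\text{for } \ell\in\gamma,\\
(i,\gamma)&\to\on_{e,i} &&\text{for } i\in e, &
\off_e&\to\on_{e,i} &&\text{for } i\in e.
\end{align*}
The arguments $\on_{e,i}$ and $\on_{e,j}$ share the claim $\on_e$. Every other argument is its own claim.
\end{construction}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,yscale=0.85]
\small
\node[arg] (off) at (0,3) {$\off_e$};
\node[arg] (oi) at (-2.6,3) {$\on_{e,i}$};
\node[arg] (oj) at (2.6,3) {$\on_{e,j}$};
\node[arg] (a1) at (-3.6,1.5) {$(i,\gamma)$};
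\node[arg] (a2) at (-1.6,1.5) {$(i,\gamma')$};
\node[arg] (b1) at (1.6,1.5) {$(j,\gamma)$};
\node[arg] (b2) at (3.6,1.5) {$(j,\gamma')$};
\node[arg] (x1) at (-3.6,0) {$(i,z)$};
\node[arg] (x2) at (-1.6,0) {$(i,\neg z)$};
\node[arg] (y1) at (1.6,0) {$(j,z)$};
\node[arg] (y2) at (3.6,0) {$(j,\neg z)$};
\path[->,thick] (off) edge (oi) (off) edge (oj)
 (a1) edge (oi) (a2) edge (oi) (b1) edge (oj) (b2) edge (oj)
 (x1) edge (a1) (x2) edge (a2) (y1) edge (b1) (y2) edge (b2)
 (x1) edge (x2) (y1) edge (y2);
\end{tikzpicture}
\caption{Part of Construction~\ref{con:main}, for $e=\{i,j\}$ and clauses with $z\in\gamma$ and $\neg z\in\gamma'$.}
\label{fig:main}
\end{figure}

Figure~\ref{fig:main} shows one switch.
The CAF $\CF_m$ is acyclic, and it is well-formed because arguments with a shared claim attack nothing.
It has at most $18m^4+\frac32m^6\le 2m^6$ arguments.
Let $C$ be its set of claims.
We call $(i,\ell)$ a \emph{literal claim} and $(i,\gamma)$ a \emph{clause claim} of block $i$.
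A set $S\subseteq C$ is conflict-free iff it contains none of the following:
\begin{itemize}
\item[(F1)] two opposite literal claims of one block;
\item[(F2)] claims $(i,\ell)$ and $(i,\gamma)$ with $\ell\in\gamma$;
\item[(F3)] both $\on_e$ and $\off_e$;
\item[(F4)] $\on_{\{i,j\}}$, a clause claim of block $i$, and a clause claim of block $j$.
\end{itemize}
Indeed, each pattern forces a conflict.
If none occurs, we can realize each $\on_e\in S$ by $\on_{e,i}$, where $i\in e$ is a block with no clause claim in $S$.

For $\omega=(x,D)$ with $x=(x_1,\dots,x_q)\in X^q$ and $D\subseteq P$, let
\[
S(\omega)=\{(i,\ell)\mid \ell\text{ is true in }x_i\}\cup\{\on_e\mid e\in D\}\cup\{\off_e\mid e\in P\setminus D\}.
\]
This set is conflict-free.
Since every $x_i$ satisfies $\varphi$, adding any claim creates one of (F1)--(F3), so $S(\omega)\in\cnaive(\CF_m)$.
We draw $\omega$ at random by choosing $x$ uniformly and, independently, putting each pair into $D$ with probability $1/m$.

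The idea of the proof is as follows.
If a small CAF yields many of the sets $S(\omega)$, then it has two very different extensions with few conflicts between them.
We can therefore transplant some wrong literals from one into the other, at random places and with little damage.
By the distance of the code, each transplant falsifies a clause, and maximality on claim-level demands a clause claim nearby.
By (F4), any two of the arguments for these claims must jointly exclude the switch between their blocks.
But each of them excludes only a few switches, so one of them must be tailored to many of the random places.
A small CAF does not have enough arguments for this.

Step~1 below is a weighted form of the fingerprint method of Kleitman and Winston \cite{KW82}.
Good codes were used as an obstacle to generation, for bounded-depth circuits, by Lovett and Viola \cite{LV12}.

\begin{proposition}\label{prop:main}
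Let $m$ be a sufficiently large multiple of $6$ and let $\lambda=\lfloor(\alpha^2m)^{1/6}/13\rfloor$.
If $\CG$ is sound for $\CF_m$ and has fewer than $2^\lambda$ arguments, then
$\Pr[\CG\text{ yields }S(\omega)]<2^{-m^4/20}$.
\end{proposition}

\begin{proof}
Let $\CG$ have $N<2^\lambda$ arguments, and assume that the probability is at least $2^{-m^4/20}$.
All arguments and conflicts in this proof are those of $\CG$.
Put $\Delta=100\lambda^2$. We have $\lambda\geq2$, and $13^6>4\cdot10^6$ gives
\begin{equation}\label{eq:par}
\lambda^2\Delta^2\le \alpha^2m/400,\qquad\text{in particular }\Delta<\alpha m.
\end{equation}
Every conflict-free set of $\CG$ extends to a naive extension.
By soundness, its claims therefore avoid (F1)--(F4).

\medskip\noindent
\emph{Step 1: A common fingerprint.}
By Markov's inequality applied to $2^{|D|}$,
\[
\Pr[|D|>m^5]\le(1+1/m)^{m^6/2}\,2^{-m^5}\le2^{-m^5/4}.
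\]
Consider any $\omega=(x,D)$ such that $|D|\le m^5$ and $\CG$ yields $S(\omega)$.
Fix a conflict-free set $E_\omega$ consisting of exactly one argument for each claim in $S(\omega)$.
Give its literal arguments weight $1$, its on-arguments weight $1/m$, and its off-arguments weight $1/m^2$.
The total weight is at most $3m^4$.

Call an argument \emph{heavy} for $\omega$ if the members of $E_\omega$ that it conflicts with have total weight greater than $\Delta$.
A member of $E_\omega$ drawn in proportion to its weight conflicts with a given heavy argument with probability at least $\delta=\Delta/(3m^4)$.
So for any set of heavy arguments, some member of $E_\omega$ conflicts with at least a $\delta$-fraction of them.
Let $t=\lfloor\lambda/\delta\rfloor+1$, so that $N(1-\delta)^t<1$.
Choosing greedily, we obtain $J_\omega\subseteq E_\omega$ with $|J_\omega|\le t$ such that every heavy argument conflicts with a member of $J_\omega$.

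There are at most $(N+1)^t\le2^{\lambda t}\le 2^{0.03m^4+\lambda}$ possible sets $J_\omega$.
Hence there is a set $J$ for which the event $\Omega=\{\omega\mid J_\omega\text{ is defined and equals }J\}$ satisfies
\begin{equation}\label{eq:omega}
\Pr[\Omega]\ge\bigl(2^{-m^4/20}-2^{-m^5/4}\bigr)\,2^{-0.03m^4-\lambda}\ge2^{-m^4/10}.
\end{equation}
Call an argument \emph{live} if it conflicts with no member of $J$.
Every conflict-free superset of $J$ consists of live arguments, and this includes each $E_\omega$ with $\omega\in\Omega$.
A live argument is not heavy for any $\omega\in\Omega$. Thus:
\begin{itemize}
\item[$(*)$] For each $\omega\in\Omega$, a live argument conflicts with at most $\Delta$ literal arguments, at most $\Delta m$ on-arguments, and at most $\Delta m^2$ off-arguments of $E_\omega$.
\end{itemize}

\medskip\noindent
\emph{Step 2: Guarding the switches.}
Call $e\in P$ \emph{rare} if $\Pr[e\in D\mid\Omega]<1/(2m)$, and let $U$ be the set of rare pairs.
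Jensen's inequality and \eqref{eq:omega} give
\[
2^{-|U|/(2m)}\le\mathbb{E}\bigl[2^{-|D\cap U|}\bigm|\Omega\bigr]
\le2^{m^4/10}\Bigl(1-\frac1{2m}\Bigr)^{|U|}
\le2^{m^4/10-1.4|U|/(2m)}.
\]
It follows that $|U|\le m^5$.

Say that a live argument $a$ \emph{guards} $e\in P$ if
\[
\Pr[\,e\in D\text{ and $a$ conflicts with the argument for $\on_e$ in }E_\omega\mid\Omega\,]\ge\frac1{4m}.
\]
By $(*)$, these probabilities sum to at most $\Delta m$ over all $e$, so $a$ guards at most $4\Delta m^2$ pairs.
Let $B(a)$ be the set of blocks that occur in these pairs. Then $|B(a)|\le8\Delta m^2$.
We claim:
\begin{itemize}
\item[$(**)$] Let $\{a,a'\}$ be a conflict-free set of live arguments whose claims are clause claims of distinct blocks $i$ and $j$, respectively. If $\{i,j\}\notin U$, then $j\in B(a)$ or $i\in B(a')$.
\end{itemize}
Let $e=\{i,j\}$.
Whenever $\omega\in\Omega$ and $e\in D$, the argument for $\on_e$ in $E_\omega$ conflicts with $a$ or with $a'$, by (F4).
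Since $\Pr[e\in D\mid\Omega]\geq1/(2m)$, one of $a,a'$ guards $e$. This proves $(**)$.

\medskip\noindent
\emph{Step 3: Choosing the transplants.}
From now on fix $\omega=(x,D)\in\Omega$.
A uniform $x'\in X^q$ agrees with $x$ in more than $q/2$ blocks with probability at most $2^q|X|^{-q/2}\le2^{m^3-m^4/4}$.
By \eqref{eq:omega}, we can therefore fix $\omega'=(x',D')\in\Omega$ such that $x'$ differs from $x$ in at least $q/2$ blocks.
Let $V$ be the set of literal arguments of $E_{\omega'}$ whose claims are not in $S(\omega)$.
By the distance of the code, $|V|\ge\alpha mq/2$.

For $v\in V$, let $\Gamma(v)$ be the set of blocks $i$ such that $v$ conflicts with a literal argument of block $i$ in $E_\omega$.
By (F1), $\Gamma(v)$ contains the block of $v$, and by $(*)$ we have $|\Gamma(v)|\le\Delta$.
By $(*)$ applied to $\omega'$, each of the $m$ literal arguments of block $i$ in $E_\omega$ conflicts with at most $\Delta$ members of $V$.
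So for uniform $v\in V$ and every block $i$,
\[
\Pr[i\in\Gamma(v)]\le\frac{m\Delta}{|V|}\le\theta,\qquad\text{where }\theta=\frac{2\Delta}{\alpha m^3}.
\]
Let $r=2\lambda+1$. Draw $v_1,\dots,v_r\in V$ uniformly and independently, and write $\Gamma_h=\Gamma(v_h)$.
We show that with positive probability all of the following hold.
\begin{itemize}
\item[(a)] For $g\neq h$, the sets $\Gamma_g$ and $\Gamma_h$ are disjoint.
\item[(b)] For $g\neq h$, there is no $\{i,j\}\in D\cup U$ with $i\in\Gamma_g$ and $j\in\Gamma_h$.
\item[(c)] For $g\neq h$, if $v_g$ conflicts with an argument for $\off_e$ in $E_\omega$, then $e\cap\Gamma_h=\emptyset$.
\item[(d)] For each live argument $a$, the set $B(a)$ meets $\Gamma_h$ for fewer than $\lambda$ indices $h$.
\end{itemize}
Fix $g\neq h$.
Conditioning on $v_g$ and using $(*)$, we see that (a) fails with probability at most $\Delta\theta$, and (c) with probability at most $2\Delta m^2\theta$.
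Since $|D\cup U|\le2m^5$, (b) fails with probability at most $4m^5\theta^2$.
These three bounds sum to at most $22\Delta^2/(\alpha^2m)$.
There are at most $9\lambda^2$ choices of $(g,h)$.
By \eqref{eq:par}, the probability that one of (a)--(c) fails is thus at most $198/400<1/2$.

For a fixed live $a$, the events $\Gamma_h\cap B(a)\neq\emptyset$ are independent.
By \eqref{eq:par}, each has probability at most $8\Delta m^2\theta=16\Delta^2/(\alpha m)\le2^{-5}$.
So (d) fails with probability at most $N2^r2^{-5\lambda}\le2^{1-2\lambda}\le1/8$.
We can therefore fix $v_1,\dots,v_r$ satisfying (a)--(d).

\medskip\noindent
\emph{Step 4: The contradiction.}
Let
\[
K=\{v_1,\dots,v_r\}\cup\{a\in E_\omega\mid a\text{ conflicts with none of }v_1,\dots,v_r\}.
\]
All $v_h$ lie in $E_{\omega'}$, so $K$ is conflict-free.
Moreover $J\subseteq K$, because $J\subseteq E_\omega\cap E_{\omega'}$.
Extend $K$ to a naive extension $E$ of $\CG$.
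All members of $E$ are live, and by soundness $T=\cl(E)\cap C$ is cl-naive in $\CF_m$.
A block outside $\Gamma_1\cup\dots\cup\Gamma_r$ keeps all its literal arguments from $E_\omega$, so by (F2) it has no clause claim in $T$.

We show that, for each $h$, the set $T$ contains a clause claim of a block in $\Gamma_h$.
Let $i\in\Gamma_h$ be the block of $v_h$.
By (F1), some assignment $y\in\{0,1\}^m$ satisfies all literals $\ell$ with $(i,\ell)\in T$.
The claim of $v_h$ forces $y\neq x_i$.
By (a) and $(*)$, at most $\Delta$ literal arguments of block $i$ in $E_\omega$ are missing from $K$.
Thus $y$ differs from $x_i$ in at most $\Delta<\alpha m$ variables, and so $y\notin X$.
Let $\gamma$ be a clause that $y$ falsifies.
If $(i,\gamma)\in T$, we are done.

Otherwise, by maximality of $T$, adding $(i,\gamma)$ creates a forbidden pattern.
By the choice of $\gamma$ this is not (F2), so it is (F4).
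Hence $T$ contains $\on_e$ for some $e=\{i,j\}$, together with a clause claim of block $j$.
As noted above, $j\in\Gamma_g$ for some $g$.
Suppose that $g\neq h$.
Then $e\notin D$ by (b), so $E_\omega$ contains an argument for $\off_e$.
By (F3) this argument is not in $K$, so it conflicts with some $v_f$.
But $e$ meets both $\Gamma_g$ and $\Gamma_h$, and $f$ differs from at least one of $g,h$.
This contradicts (c). Hence $j\in\Gamma_h$, as required.

For each $h$, choose $a_h\in E$ whose claim is a clause claim of a block $j_h\in\Gamma_h$.
For $g\neq h$ we have $j_g\neq j_h$ by (a) and $\{j_g,j_h\}\notin U$ by (b).
So $(**)$ gives $j_h\in B(a_g)$ or $j_g\in B(a_h)$.
There are $\binom r2=r\lambda$ unordered pairs of indices.
Hence for some $g$ there are at least $\lambda$ indices $h$ with $j_h\in B(a_g)$.
This contradicts (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ be the largest multiple of $6$ with $2m^6\le n$.
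Take $\CF=\CF_m$ and the distribution of $S(\omega)$.
Since $\lambda=\Theta(n^{1/36})$ and $m^4=\Theta(n^{2/3})$, Proposition~\ref{prop:main} gives the second statement.
The first follows, because a simulating CAF is sound and yields every $S(\omega)$.
\end{proof}

The result can also be stated without claims.
Recall that a set is independent in a hypergraph if it contains no edge.

\begin{corollary}\label{cor:hyper}
For every sufficiently large $n$ there is a hypergraph $H$ on a set $C$ of at most $n$ vertices, with edges of size two and three, that has the following property.
If $G$ is a graph such that the sets $I\cap C$, for the maximal independent sets $I$ of $G$, are exactly the maximal independent sets of $H$, then $G$ has at least $2^{\varepsilon n^{1/36}}$ vertices.
\end{corollary}

\begin{proof}
Take the patterns (F1)--(F4) as edges. Viewed as a symmetric AF, $G$ simulates $\CF_m$.
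\end{proof}

An edge of size three can be read as a collective attack \cite{NP06} of two arguments on a third.
Thus frameworks with such attacks have no polynomial-size translation into AFs that preserves naive extensions, even up to auxiliary arguments.

\section{The Price of Concurrence for the Other Semantics}

The remaining semantics can discard a bad choice of arguments, through defense or through the range.
This is enough to simulate their claim-level variants.
The simulating frameworks will be plain AFs, and so they are well-formed and concurrent.

\begin{theorem}\label{thm:others}
Let $\sigma$ be preferred, stable, semi-stable or stage semantics.
Every CAF with $n$ arguments is simulated under $\sigma$ by an AF whose size is polynomial in $n$.
\end{theorem}

The proof adapts familiar gadgets from hardness reductions \cite{DT96,DB02,DW10}.
The \emph{gadget} of a CNF has two mutually attacking literal arguments for each variable.
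For each clause it has a self-attacking argument, which is attacked by the literals of that clause.
A circuit of NOR gates is \emph{attached} by making each gate an argument that is attacked by the inputs of the gate.
We use the standard fact that an NP property of bit strings of a given length is expressed by a CNF of polynomial size with existentially quantified extra variables.

\begin{proof}
Let $\CF=(A,R,\cl)$ and $C=\cl(A)$.
An assignment $y$ to variables $y_a$, $a\in A$, encodes a set $A_y\subseteq A$.
Attached circuits have one output gate for each $c\in C$, and we name this gate $c$.

\medskip\noindent
\emph{Case I: Stable semantics.}
Choose a CNF $\psi(y,z)$ such that $\exists z\,\psi(y,z)$ holds iff $A_y$ is conflict-free with claim-range $C$.
Take its gadget and attach a circuit that computes $\cl(A_y)$.
The stable extensions are the sets consisting of the literals of a model of $\psi$ and the gates that evaluate to true.
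So this AF simulates $\CF$.

\medskip\noindent
\emph{Case II: Semi-stable and stage semantics.}
Call $y$ \emph{good} if $A_y$ is admissible (for stage: conflict-free) and has maximal claim-range among such sets.
Choose a CNF $\psi(y,z)$ such that $\exists z\,\psi(y,z)$ holds iff $y$ is not good, and fix some $S_0\in\csigma(\CF)$.
To the gadget of $\psi$ add two mutually attacking arguments $t$ and $f$.
Let $f$ attack all clauses, and let all clauses attack $t$.
For each $b$ that is $t$ or a literal over the variables $y_a$, add a self-attacking argument $b^*$ that is attacked by $b$.
Attach a circuit with inputs $y$ and $t$ that outputs $S_0$ if $t$ is present and $\cl(A_y)$ otherwise.

Call a set \emph{total} if it consists of one literal per variable, one of $t$ and $f$, and the gates that evaluate to true.
The total sets are exactly the conflict-free sets whose range contains $t$, $f$, all literals and all gates.
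A total set is admissible iff it contains $f$ or its literals satisfy $\psi$.
Any conflict-free set that is not total can be made total: complete its choice of literals, add $f$ if it contains neither $t$ nor $f$, and re-evaluate the gates.
This strictly enlarges the range and preserves admissibility.
So only total sets need to be compared.

Total sets with different $y$ have incomparable ranges, because of the starred literals.
For fixed $y$, all total sets containing $f$ have the same range.
It misses only $t^*$ and the starred copies of the false literals.
A total set has a strictly larger range iff it has the same $y$, contains $t$ and satisfies $\psi$, and such a set is admissible.
Thus a total set containing $f$ is a $\sigma$-extension iff its $y$ is good.
These extensions yield exactly $\csigma(\CF)$, and any extension containing $t$ yields $S_0$.

\medskip\noindent
\emph{Case III: Preferred semantics.}
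Let $k=|C|+1$.
For $1\le i\le k$, take fresh variables $y^i,z^i$, said to be of \emph{level} $i$.
Choose a CNF $\psi_i$ over $y^i$, $z^i$ and, if $i>1$, $y^{i-1}$, such that $\exists z^i\,\psi_i$ holds iff $A_{y^i}$ is admissible and, if $i>1$, $\cl(A_{y^{i-1}})\subsetneq\cl(A_{y^i})$.
Take the gadgets of all $\psi_i$, with shared literal arguments.
For each $i$ add an argument $t_i$ that is attacked by the clauses of $\psi_i$, and a self-attacking argument $u_i$ that is attacked by $t_i$.
Let $u_i$ attack all literals of level $i$ and, if $i<k$, also $t_{i+1}$.
For each $c\in C$ add an argument $c$ that is attacked by a self-attacking argument $c^*$.
Let $c^*$ be attacked by all positive literals $y^i_a$ with $\cl(a)=c$.

A conflict-free set is admissible iff, for some $j\geq0$, the following hold:
it contains $t_i$ exactly for $i\le j$;
its literals have level at most $j$ and satisfy every clause of $\psi_1,\dots,\psi_j$;
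and it contains $c\in C$ only if it attacks $c^*$.
In a preferred extension we have $j\ge1$, since $\psi_1$ is satisfiable, and all variables of level at most $j$ are assigned.
Such an extension encodes a chain $S_1\subsetneq\dots\subsetneq S_j$ of admissible claim-sets of $\CF$, and it meets $C$ exactly in $S_j$.
If $S_j$ were not maximal, then $j\le|S_j|+1\le|C|<k$, and we could add level $j+1$.
Hence $S_j$ is cl-preferred.
Conversely, any cl-preferred set $S$ is encoded by an admissible set with $j=1$.
A preferred extension containing this set cannot have a second level, so it yields $S$.
\end{proof}

Theorem~\ref{thm:others} bounds size and not running time, since Case~II builds one member of $\csigma(\CF)$ into the framework.

\section{Conclusion}

For naive semantics, a failure of concurrence cannot in general be removed by a polynomial-size rewriting, even for acyclic well-formed CAFs with at most two arguments per claim.
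When auxiliary claims are allowed, naive semantics is the only one of the five semantics considered here with this property.
We have not optimized the exponent $1/36$.
It remains open whether some well-formed CAFs require $2^{\Omega(n)}$ arguments.

\end{document}
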